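\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\util}{\mathrm{util}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Near-Optimal Rankings that are Individually Fair at \textit{Every} Prefix\\ and Always Fair to Overlapping Groups}
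\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two standard fairness requirements for rankings concern prefixes. Individual fairness gives each item a minimum probability of reaching the top $t$. Group fairness places quotas on the top $t$ of every ranking that is shown. Gorantla, Mehrotra, Deshpande, and Louis combined versions of these requirements in which prefixes are replaced by disjoint blocks. Their algorithm needs laminar groups and linear utilities, and its utility guarantee deteriorates as blocks grow.

We give an efficient polynomial-time approximation scheme for the prefix problem with any fixed number of arbitrarily overlapping groups and arbitrary position discounts. Every output ranking meets all quotas exactly, every individual requirement is met up to a factor $1-\eps$, and the expected utility is at least $1-\eps$ times the optimum. Individual requirements that have any constant slack are met exactly. For submodular utilities we obtain the optimal ratio $1-1/e-\eps$, in polynomial time for the standard families of quotas and in quasi-polynomial time in general. For any number of disjoint groups, we turn prefix quotas that hold on average into quotas that always hold, while each item keeps at least half of each of its top-$t$ probabilities. Unless $\mathrm{P}=\mathrm{NP}$, there is no fully polynomial scheme for two groups, and no approximation scheme for an unbounded number of disjoint groups.
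\end{abstract}

\section{Introduction}\label{sec:intro}

A user reads a ranking from the top and stops at a point that the platform does not know. For this reason, common definitions of fair ranking constrain all prefixes. The group fairness constraints of \cite{CSV18,ZBC17} bound the number of members of each protected group among the first $t$ items, for every $t$. The individual fairness constraints of Singh, Kempe, and Joachims \cite{SKJ21} require a randomized ranker to put item $i$ among the first $t$ with at least $\phi$ times the probability that $i$ belongs there on merit.

Each requirement is well understood alone. Gorantla, Mehrotra, Deshpande, and Louis \cite{GMDL23} asked for both together: a lottery of maximum expected utility that is individually fair and whose \emph{every} outcome is group fair. They gave an algorithm for the case where both kinds of constraints refer to the same disjoint blocks of positions and the groups form a laminar family. With blocks of size $b$ and position discounts $v$, its approximation ratio is $(v_1+\dots+v_b)/(bv_1)$. For discounted cumulative gain (DCG) this is about $0.45$ when $b=10$, and it tends to zero as $b$ grows. They left overlapping groups and non-linear utilities open.

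\begin{example}[\textbf{Limits of blocks and laminar groups}]
A hiring platform shows ten candidates per page. Its two best candidates have almost equal estimated merit, and both belong on the first page. Page-level constraints allow the same one of them to be first in every search, and an algorithm that sorts each page by estimated merit does exactly this. Blocks of size one can forbid it, but they cannot express a quota for the page. Further, quotas on both gender and race already give a family of groups that is not laminar.
\end{example}

\noindent We therefore study the following question.
\emph{Can one efficiently sample rankings of near-optimal utility that are individually fair at every prefix and always meet the quotas of overlapping groups?}

\subsection{Our Contributions}

We answer this question positively for every fixed number of groups (Theorem~\ref{thm:main}). Our algorithm loses a factor $1-\eps$ in the utility and in each individual requirement, and it never violates a quota. It accepts prefix quotas, block quotas, and any other rule on group memberships that a dynamic program can check position by position. The exponent of its running time does not depend on $\eps$. If the individual requirements have any constant slack, they are met exactly (Corollary~\ref{cor:exact}).

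We then treat utilities that reward diversity. For sequential submodular utilities we keep the same fairness guarantees and obtain the ratio $1-1/e-\eps$, which is optimal even without fairness constraints (Theorem~\ref{thm:sub}).

For an unbounded number of disjoint groups we give a simple replacement for Birkhoff--von Neumann rounding (Theorem~\ref{thm:round}). It makes prefix quotas that hold in expectation hold always. An item keeps a fraction $h/(h+1)$ of its top-$t$ probability, where $h\ge1$ is roughly the number of its group's members in the top $t$. A loss of order $1/h$ is necessary.

Finally, we show that three features of Theorem~\ref{thm:main} are forced unless $\mathrm P=\mathrm{NP}$: the factor $1-\eps$, the bound on the number of groups, and the use of prefixes in the individual requirements (Theorem~\ref{thm:hard}).

\paragraph{Outline.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the problem. Section~\ref{sec:results} states the results, Section~\ref{sec:overview} explains the main proof, and Section~\ref{sec:proofs} contains all proofs. Section~\ref{sec:conclusion} discusses limitations.

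\section{Related Work}\label{sec:related}

\paragraph{Group-fair ranking.}
Celis, Straszak, and Vishnoi \cite{CSV18} maximize utility under prefix quotas by a dynamic program over count vectors, which is polynomial for a fixed number of groups. We build on this state space. Their algorithm needs the Monge condition on the values of item--position pairs, so that items with the same memberships have one best order. Gorantla, Deshpande, and Louis \cite{GDL22} sample rankings that always meet quotas, without per-item requirements.

\paragraph{Individual and group fairness together.}
The linear programs of \cite{SJ18,SKJ21} can impose quotas only in expectation. Garc\'ia-Soriano and Bonchi \cite{GB21} compute max-min fair lotteries over rankings that meet prefix quotas for disjoint groups. They evaluate an item by one number, its expected exposure, and this keeps their optimization oracle in the Monge case. The closest work is \cite{GMDL23}, described above. Its decomposition step uses a result on fair matchings \cite{PLN22}.

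\paragraph{Rounding and submodular utilities.}
Fractional assignments can be rounded exactly when the constraints form two laminar families \cite{BCKM13}, and further constraints can be met approximately \cite{AN20}. G\"olz, Peters, and Procaccia \cite{GPP22} round cumulative seat counts in apportionment. Asadpour, Niazadeh, Saberi, and Shameli \cite{ANSS20} introduced sequential submodular utilities and obtained the ratio $1-1/e$ for the unconstrained problem. Hard matching constraints can rule out constant ratios for submodular objectives \cite{CRSVZ26}.

\paragraph{Borrowed tools.}
We use systematic sampling \cite{Mad49}, the shifting technique \cite{Bak94}, and the ellipsoid method with an approximate oracle \cite{GLS88,CV02}. Theorem~\ref{thm:sub} also uses continuous greedy \cite{Von08,CCPV11}, the idea of guessing the linear part of an objective \cite{SVW17}, and the correlation argument behind contention resolution \cite{CVZ14}. Theorem~\ref{thm:round} uses the slots of Shmoys and Tardos \cite{ST93} and reservoir sampling \cite{Vit85}.

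\section{Preliminaries and Model}\label{sec:model}

\paragraph{Ranking problem.}
There are $m$ items and $n\le m$ positions. A ranking $R=(R_1,\dots,R_n)$ is a sequence of distinct items, and $\Top_t(R)=\{R_1,\dots,R_t\}$. Its utility is
\[
\util(R)=\sum\nolimits_{t=1}^n f_t(\Top_t(R)),
\]
where each $f_t$ is a monotone set function with $f_t(\emptyset)=0$. The utility is \emph{linear} if each $f_t$ is additive. Equivalently, $\util(R)=\sum_t W_{R_t,t}$, where $W_{it}\geq0$ is non-increasing in $t$. This includes $W_{it}=\rho_iv_t$ for any relevances $\rho\ge0$ and any non-increasing discounts $v\ge0$. The utility is \emph{sequential submodular} if each $f_t$ is submodular. In that case we assume value oracles whose answers have polynomial bit length.

\paragraph{Fairness constraints.}
The protected groups $G_1,\dots,G_p\subseteq[m]$ are arbitrary. Two items have the same \emph{type} if they belong to the same groups. Let $I_1,\dots,I_\tau$ be the types, so $\tau\le2^p$. The \emph{pattern} of a ranking is the sequence of the types of its items. Given a pattern, $N_a(t)$ is the number of occurrences of type $a$ in its first $t$ positions.

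\begin{definition}[\textbf{Group fairness constraints}]\label{def:group}
A \emph{rule graph} $H$ is a directed graph with layers $0,\dots,n$, one node in layer $0$, and edges from each layer to the next that are labeled by types. Each node stores a count vector, and every path from layer $0$ to that node has these label counts. The count of type $a$ never exceeds $|I_a|$. A pattern is \emph{allowed} if it labels a path from layer $0$ to layer $n$. A ranking is \emph{group fair} if its pattern is allowed.
\end{definition}

\noindent We write $|H|$ for the number of edges. We assume that some pattern is allowed, and we delete nodes that lie on no complete path. Two cases matter most. In both, the bounds are integers.
\begin{itemize}
\item \emph{Prefix quotas} \cite{CSV18} require $L_{t\ell}\le|\Top_t(R)\cap G_\ell|\le U_{t\ell}$ for all $t,\ell$. The nodes are the count vectors that meet the quotas, so $|H|\le\tau(n+1)^\tau$.
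\item \emph{Block quotas} \cite{GMDL23} partition $[n]$ into intervals and bound the number of members of each group in each interval. A node also remembers the counts at the start of the current block. Thus $|H|\le\tau(n+1)^{2\tau}$, even if prefix quotas are imposed as well.
\end{itemize}
Throughout, a \emph{lottery} is a distribution over group-fair rankings.

\begin{definition}[\textbf{Individual fairness constraints}; \cite{SKJ21}]
Given a nonnegative $m\times n$ matrix $C$, a lottery is \emph{$C$-fair} if $\Pr[i\in\Top_t(R)]\ge C_{it}$ for all $i$ and $t$.
\end{definition}

\noindent The $\phi$-fairness of \cite{SKJ21} is the case where $C_{it}$ is $\phi$ times the posterior probability that $i$ is among the $t$ best items.

\begin{problem}[\textbf{Ranking with individual fairness at every prefix}]\label{prob:main}
Given $H$, $C$, and a utility, find a $C$-fair lottery of maximum expected utility.
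\end{problem}

\noindent We denote the optimum by $\OPT$, and the encoding length of the input other than $H$ by $\size$.

\subsection{Challenges in Solving Problem~\ref{prob:main}}

The usual approach finds marginal probabilities by linear programming and then decomposes them into rankings. It fails on very small instances; see also \cite{CSV18,GMDL23}.

\begin{example}\label{ex:cycle}
Take groups $\{x_1,x_2\}$ and $\{y_1,y_2\}$, and average the rankings $(x_1,x_2,y_1,y_2)$ and $(y_1,y_2,x_2,x_1)$. Each group has $t/2$ members in the top $t$ in expectation. The item--position pairs of positive probability form a single cycle, so no other ranking uses only these pairs. Both rankings exclude a group from the top two.
\end{example}

\noindent One can instead use a linear program with a variable for each group-fair ranking. Its dual asks for a group-fair ranking that maximizes $\sum_t\sum_{i\in\Top_t(R)}\lambda_{it}$ for an arbitrary matrix $\lambda\ge0$. We call this the \emph{pricing problem}. These weights need not be Monge, even when the utility is DCG. The best order of a type then depends on the whole pattern, and a direct dynamic program would have to remember which items it has used.

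\section{Theoretical Results}\label{sec:results}

\subsection{Main Algorithmic Result}

\paragraph{Our approach.}
We show that, at a loss of $1-\eps$, the dynamic program can forget the used items. For each type it needs to remember only one promise about how fast the count of that type will grow, and the promise can be taken from a list of length $n^{o(1)}$.

\begin{theorem}[\textbf{Main algorithmic result}]\label{thm:main}
There is a deterministic algorithm that takes an instance of Problem~\ref{prob:main} with a linear utility and a number $\eps\in(0,1)$, and runs in time
\[
2^{O(\tau^2/\eps^6)}\cdot|H|\cdot\poly(\size).
\]
It either correctly reports that no $C$-fair lottery exists, or outputs an explicit distribution over rankings such that
\begin{itemize}
\item every ranking in the support is group fair,
\item $\Pr[i\in\Top_t(R)]\ge(1-\eps)C_{it}$ for all $i$ and $t$, and
\item $\Ex[\util(R)]\ge(1-\eps)\OPT$ whenever a $C$-fair lottery exists.
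\end{itemize}
\end{theorem}

\noindent The degree of the polynomial is an absolute constant. The fairness guarantee is multiplicative, so it also protects items whose entitlements are very small.

\begin{corollary}[\textbf{Exact individual fairness}]\label{cor:exact}
Suppose that a $(1+\delta)C$-fair lottery exists for a given $\delta\in(0,1]$. For linear utilities, a $C$-fair lottery of expected utility at least $(1-\eps)\OPT$ can be found in time $2^{O(\tau^2/(\eps\delta)^6)}\cdot|H|\cdot\poly(\size)$.
\end{corollary}

\noindent Thus both kinds of fairness hold exactly whenever $\phi$ is a constant factor below the largest value that the quotas permit.

\subsection{Non-Linear Utilities}

\begin{theorem}\label{thm:sub}
Fix $\tau$ and $\eps>0$, and consider a feasible instance of Problem~\ref{prob:main} with a sequential submodular utility. With high probability, a randomized algorithm finds a $(1-\eps)C$-fair lottery of expected utility at least $(1-1/e-\eps)\OPT$. Its running time is polynomial for prefix quotas on disjoint groups and for block quotas on laminar groups. For a general rule graph it is $n^{O(\log n)}\cdot|H|\cdot\poly(\size)$.
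\end{theorem}

\noindent Here the exponents depend on $\tau$ and $\eps$. Maximum coverage is the special case with one type, $C=0$, and $f_t=0$ for $t<n$. Hence the constant $1-1/e$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \cite{Fei98}.

\subsection{Rounding With Any Number of Disjoint Groups}

A \emph{fractional ranking} is a matrix $D\in[0,1]^{m\times n}$ with column sums $1$ and row sums at most $1$. We write $X_{it}=\sum_{s\le t}D_{is}$ and $F_a(t)=\sum_{i\in I_a}X_{it}$.

\begin{theorem}\label{thm:round}
Given a fractional ranking $D$ and a partition $I_1,\dots,I_\tau$ of the items, with $\tau$ arbitrary, one can sample in polynomial time a ranking $R$ such that
\begin{enumerate}
\item always, $\floor{F_a(t)}\le|\Top_t(R)\cap I_a|\le\ceil{F_a(t)}$ for all $a$ and $t$; and
\item $\Pr[i\in\Top_t(R)]\ge\frac{h}{h+1}X_{it}$ for all $i\in I_a$ and all $t$, where $h=\max\{1,\floor{F_a(t)}\}$.
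\end{enumerate}
Even for $\tau=2$, the factor $\frac h{h+1}$ cannot be replaced by $1-o(1/h)$.
\end{theorem}

\noindent For prefix quotas on disjoint groups and a linear utility, one can maximize the utility over all $D$ that satisfy $X\ge C$ and meet the quotas in expectation, and then round. The result is a $C/2$-fair lottery of utility at least $\OPT/2$, and the fairness factor approaches $1$ as the group's count grows.

\subsection{Hardness Results}

\emph{Equal representation} for two complementary groups requires that each has between $\floor{t/2}$ and $\ceil{t/2}$ members in the top $t$, for every $t$.

\begin{theorem}\label{thm:hard}
There is a constant $\eps_0>0$ for which the following tasks are NP-hard.
\begin{enumerate}
\item For two groups with equal representation: distinguish instances with a $C$-fair lottery from instances with no $(1-\frac1{4n^2})C$-fair lottery.
\item For an unbounded number of disjoint groups, with either prefix or block quotas: distinguish instances with a $C$-fair lottery from instances with no $(1-\eps_0)C$-fair lottery.
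\item For two groups with equal representation and a given $D$: distinguish the case where some lottery has $\Pr[R_t=i]=D_{it}$ for all $i,t$ from the case where no lottery has $\Pr[R_t=i]\ge(1-\eps_0)D_{it}$ for all $i,t$.
\end{enumerate}
\end{theorem}

\noindent A related decomposition problem was proved NP-hard in \cite{GMDL23}, with a number of groups that grows with the input.

\subsection{Overview of the Algorithm}

The algorithm of Theorem~\ref{thm:main} runs the ellipsoid method with the following pricing procedure. It then solves a linear program over the rankings that the procedure returned. Contracts are defined in Section~\ref{sec:contracts}.

\begin{quote}
\textbf{Algorithm 1 (Pricing).} \emph{Input:} $H$, $\lambda\ge0$, and $\eps$.
\begin{enumerate}
\item \emph{(Guess)} Run Steps 2--4 for each of $O(\log n)$ scalings of $\lambda$ and $O(1/\eps)$ shifts.
\item \emph{(List)} For each type, list its contracts and compute their worth.
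\item \emph{(Solve)} Find an allowed pattern that honors contracts of the largest total worth.
\item \emph{(Fill)} Assign items to the positions of this pattern by a maximum-weight matching.
\item Return the best ranking found.
\end{enumerate}
\end{quote}

\section{Theoretical Overview}\label{sec:overview}

Once the pattern is fixed, the types do not interact, and each type faces a matching problem. Three observations simplify the way in which the value of this matching depends on the pattern.

First, counts matter only up to a factor $1+\eps$. If we remove an evenly spaced $\eps$-fraction of the items of a type, the other items move up, and moving up never hurts in a prefix objective. The pattern is unchanged by this step, so no quota is affected.

Second, distant scales hardly compete. If a type has $r$ places at one time and far more than $r/\eps$ places at a later time, then there is room for the best set for each of the two times. We therefore split the counts into bands separated by wide gaps, and let each band select its items independently.

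Third, within a band only a few moments matter. If the total weight of the best available items barely falls between two times, then a batch of places can be postponed from the first time to the second. Individual items may lose all of their weight, but an exchange argument finds replacements for them.

Together these observations give a short list of \emph{contracts} for each band. A contract is a staircase lower bound on the count of one type during a window of positions, and its worth is the value of the best matching for that staircase. Choosing the pattern and the contracts together is a longest-path problem.

\section{Proof of Theoretical Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Notation.}
Fix a rational matrix $\lambda\ge0$. Write
\[
\lambda_t(S)=\sum_{i\in S}\lambda_{it},\qquad \lambda(R)=\sum_{t}\lambda_t(\Top_t(R)),\qquad w_i(t)=\sum_{t'\ge t}\lambda_{it'}\quad(1\le t\le n+1).
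\]
Then $\lambda(R)=\sum_tw_{R_t}(t)$. Let $\Lambda$ be the maximum of $\lambda(R)$ over group-fair rankings. Most of the work goes into the next lemma.

\begin{lemma}[\textbf{Pricing}]\label{lem:pricing}
Algorithm 1 returns a group-fair ranking $R$ with $\lambda(R)\ge(1-\eps)\Lambda$. Its running time is $2^{O(\tau^2/\eps^6)}\cdot|H|$ times a polynomial in the encoding length of $\lambda$.
\end{lemma}

\noindent A \emph{profile} is a non-decreasing function $N:[n]\to\mathbb Z_{\ge0}$. A chain $S_1\subseteq\dots\subseteq S_n$ \emph{fits} $N$ if $|S_t|\le N(t)$ for all $t$. For $J\subseteq[n]$, let
\[
\val_a(N;J)=\max\Big\{\sum\nolimits_{t\in J}\lambda_t(S_t):\ (S_t)\text{ is a chain in $I_a$ that fits $N$}\Big\}.
\]
This is the value of a maximum-weight matching. Slot $r$ opens at the first time $T$ with $N(T)\ge r$, and item $i$ earns $\sum_{t\in J,\,t\ge T}\lambda_{it}$ in that slot. At most $m$ slots are needed.

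\begin{fact}\label{fact:fill}
Suppose an allowed pattern has profiles $N_1,\dots,N_\tau$, and for each $a$ a chain $(S_{a,t})_t$ in $I_a$ fits $N_a$. Then a ranking $R$ with this pattern satisfies $S_{a,t}\subseteq\Top_t(R)$ for all $a$ and $t$.
\end{fact}

\noindent To see this, list $I_a$ in order of entry into the chain, with unused items last, and fill the positions of type $a$ in this order. In particular, Step 4 finds a group-fair ranking of value $\sum_a\val_a(N_a;[n])$.

\subsubsection{Thinning and Exchange}

\begin{lemma}[\textbf{Thinning}]\label{lem:thin}
For every chain $(S_t)$ and $\theta\in(0,1]$, there is a random set $Z$ that contains each item of $S_n$ with probability $\theta$ and always satisfies $|S_t\cap Z|\le\ceil{\theta|S_t|}$ for all $t$. Consequently, if two profiles satisfy $N\ge\theta N'$, then $\val_a(N;J)\ge\theta\,\val_a(N';J)$.
\end{lemma}
\begin{proof}
Number the items in order of entry and draw $\xi$ uniformly from $[0,1)$. Put the $r$-th item in $Z$ if $\floor{\theta r+\xi}>\floor{\theta(r-1)+\xi}$. This has probability $\theta$, and exactly $\floor{\theta r+\xi}\le\ceil{\theta r}$ of the first $r$ items are kept. If $(S_t)$ fits $N'$, then $(S_t\cap Z)$ fits $N$, because $N$ is integer-valued. Its expected value is $\theta$ times the value of $(S_t)$.
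\end{proof}

For a nonnegative vector $x$, let $x(S)=\sum_{i\in S}x_i$, and let $\sigma_r(x)$ be the sum of its $r$ largest entries. In the analysis we pad each type with as many items of weight zero as needed. This does not change $\val_a$.

\begin{lemma}[\textbf{Exchange}]\label{lem:exchange}
Let $x\ge y\ge0$ be vectors, let $A$ be a set of $r$ items with $y(A)=\sigma_r(y)$, and let $|S|\le r$.
\begin{enumerate}
\item If $S\cap A\subseteq S'\subseteq A$ and $|S'|=|S|$, then $x(S)-y(S')\le\sigma_r(x)-\sigma_r(y)$.
\item $x(S)-y(S)\le\sigma_r(x)-\sigma_r(y)+\frac{|S|}{r}\,\sigma_r(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sets $S$ and $A\setminus S'$ are disjoint and have $r$ elements in total. Hence
\[
\sigma_r(x)\ge x(S)+y(A\setminus S')=x(S)+\sigma_r(y)-y(S'),
\]
which is part 1. For part 2, form $S'$ by adding to $S\cap A$ the $|S\setminus A|$ items of $A\setminus S$ with the smallest $y$-values. If any items are added, they make up a fraction $\frac{|S|-|S\cap A|}{r-|S\cap A|}\le\frac{|S|}r$ of $A\setminus S$. So $y(S')\le y(S)+\frac{|S|}r y(A)$, and part 1 applies.
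\end{proof}

\subsubsection{Contracts}\label{sec:contracts}

Set
\[
k=\ceil{10/\eps},\qquad \nu=1+\ceil{\log_2n},\qquad Q=k\tau\nu,\qquad K=1+\ceil{k^2\ln Q}.
\]

\paragraph{Scaling.}
Let $\mu$ be the largest $w_i(t)$ over pairs $(i,t)$ such that some node in layer $t$ has a positive count for the type of $i$. Then $\mu\le\Lambda\le n\mu$. If $\mu=0$, every group-fair ranking is optimal. Otherwise Step 1 divides $\lambda$ by $2^j\mu$ for $j=0,\dots,\nu-1$. For one of these choices,
\begin{equation}\label{eq:scale}
1/2\le\Lambda\le1.
\end{equation}

\paragraph{Bands.}
Step 1 also tries each shift $s\in\{0,\dots,k-1\}$. For $e\ge0$ put
\[
\lo_e=Q^{s+(e-1)k+1},\qquad \hi_e=Q^{s+ek}.
\]
We call $[\lo_e,\hi_e)$ \emph{band} $e$, and we call $[\hi_e,\lo_{e+1})$ a \emph{gap}. Note that $\lo_{e+1}=Q\,\hi_e$ and $\lo_0\le1$. Every positive integer lies in a band or a gap, and it lies in a gap for exactly one shift. We use only the bands with $\lo_e\le n$, and there are at most $\nu$ of them. The \emph{grid} of band $e$ is
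\[
\Gamma_e=\big\{\ceil{\lo_e(1+1/k)^j}:j\ge0\big\}\cap[1,\hi_e].
\]
Since $\ln(1+1/k)\ge1/(k+1)$, we have $|\Gamma_e|\le K$. Rounding an integer in $[\lo_e,\hi_e]$ down to $\Gamma_e$ keeps at least a fraction $1-1/k$ of it.

\paragraph{Candidate times.}
Fix a type $a$ and a band $e$, and let $w(t)$ be the vector $(w_i(t))_{i\in I_a}$. Define the non-increasing function $G(t)=\sigma_{\lo_{e+1}}(w(t))$. The \emph{end times} are $n+1$ and the numbers
\begin{equation}\label{eq:end}
\min\{t\in[n+1]:G(t)\le j/Q\},\qquad j=0,\dots,Q.
\end{equation}
For an end time $d$, define the non-increasing function $g(t)=\sigma_{\hi_e}(w(t)-w(d))$ on $[d]$. The \emph{jump times} for $d$ are those of the numbers
\begin{equation}\label{eq:jump}
\max\{t\in[d]:g(t)\ge j/(QK)\},\qquad j=0,\dots,Q^kK,
\end{equation}
that exist. The choice $j=0$ gives $d$.

\begin{definition}[\textbf{Contract}]
A contract for type $a$ consists of a band $e$, an end time $d$, and a jump time $T_r$ for each $r\in\Gamma_e$, such that $\min_rT_r<d$. Its \emph{window} is $J=[\min_rT_r,\,d)$. Its profile is
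\[
M(t)=\max\{r\in\Gamma_e:T_r\le\min(t,d-1)\},
\]
where $\max\emptyset=0$. Its \emph{worth} is $\val_a(M;J)$.
\end{definition}

\noindent A \emph{schedule} is a possibly empty sequence of contracts for one type in which the bands strictly increase and each window ends before the next begins. Its worth is the total worth of its contracts. A profile $N$ \emph{honors} a schedule if $N\ge M$ for the profile $M$ of each of its contracts. Step 3 maximizes the total worth over all choices of an allowed pattern and, for each type $a$, a schedule that $N_a$ honors.

\subsubsection{Utility Guarantee of Algorithm 1}

The first lemma says that the worth of a schedule can almost be realized. The second says that some schedules have nearly optimal worth.

\begin{lemma}\label{lem:sound}
If $N$ honors a schedule of worth $V$ for type $a$, then $\val_a(N;[n])\ge(1-2/k)V$.
\end{lemma}
\begin{proof}
Let $N'$ be the sum of the profiles of the contracts. The union of their optimal chains is a chain that fits $N'$. The windows are disjoint, so $\val_a(N';[n])\ge V$.

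Fix $t$. If no window has begun by time $t$, then $N'(t)=0$. Otherwise, let $e$ and $M$ be the band and the profile of the last contract whose window has begun. Then $\lo_e\le M(t)\le N(t)$. Later contracts contribute nothing to $N'(t)$, and earlier contracts contribute at most
\[
\sum\nolimits_{e'<e}\hi_{e'}\le 2\,\lo_e/Q\le(2/k)N(t).
\]
Thus $N'\le(1+2/k)N$, and Lemma~\ref{lem:thin} completes the proof.
\end{proof}

\begin{lemma}\label{lem:complete}
Assume \eqref{eq:scale}. For some shift, the profiles of an optimal ranking honor schedules of total worth at least $(1-8/k)\Lambda$.
\end{lemma}
\begin{proof}
Let $R^\star$ be optimal, with profiles $N_a$. Then $\Lambda=\sum_{a,t}\lambda_t(\Top_t(R^\star)\cap I_a)$, and terms with $N_a(t)=0$ vanish. Choose a shift for which the terms with $N_a(t)$ in a gap sum to at most $\Lambda/k$. Let $V_{a,e}$ be the sum of the terms of type $a$ with $N_a(t)$ in band $e$. Then
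\begin{equation}\label{eq:shift}
\sum\nolimits_{a,e}V_{a,e}\ge(1-1/k)\Lambda.
\end{equation}
We will also use the bound
\begin{equation}\label{eq:top}
\sigma_r(w(t))\le\Lambda\le1\qquad\text{whenever }N_a(t)\ge r.
\end{equation}
It follows from Fact~\ref{fact:fill}, applied to the chain that is empty before time $t$ and then consists of the $r$ heaviest items for $w(t)$.

Fix $a$ and $e$ such that $N_a(n)\ge\lo_e$. Let $b$ be the first time at which $N_a\ge\lo_e$. Let $b'$ be the first time at which $N_a\ge\lo_{e+1}$, or $n+1$ if there is none. Define $N(t)=0$ for $t<b$ and $N(t)=\min\{N_a(t),\hi_e\}$ for $t\ge b$. Let $S_t$ consist of the first $N(t)$ items of type $a$ in $R^\star$. This chain fits $N$, and $\sum_{t<b'}\lambda_t(S_t)\ge V_{a,e}$. We turn it into a contract in three steps.

\paragraph{Step 1 (Choosing the end time).}
If $b'=n+1$, take $d=n+1$. Otherwise $G(b')\le1$ by \eqref{eq:top}, and we let $d$ be the end time \eqref{eq:end} with $j=\ceil{QG(b')}$. Then $d\le b'$ and $G(d)-G(b')\le1/Q$. Apply part 2 of Lemma~\ref{lem:exchange} with $x=w(d)$, $y=w(b')$, $r=\lo_{e+1}$, and $S=S_n$. As $|S_n|\le\hi_e=r/Q$, we get
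\[
\sum_{d\le t<b'}\lambda_t(S_t)\le x(S_n)-y(S_n)\le\frac2Q.
\]
In both cases, $\val_a(N;[1,d))\ge V_{a,e}-2/Q$.

\paragraph{Step 2 (Rounding the counts).}
Obtain $\bar N$ by rounding the positive values of $N$ down to $\Gamma_e$. By Lemma~\ref{lem:thin},
\[
\val_a(\bar N;[1,d))\ge(1-1/k)V_{a,e}-2/Q.
\]

\paragraph{Step 3 (Postponing the jumps).}
For each $r\in\Gamma_e$ that $\bar N$ does not reach before time $d$, set $T_r=d$. For each other $r\in\Gamma_e$, let $t_r\in[b,d)$ be the first time with $\bar N(t_r)\ge r$. By \eqref{eq:top},
\[
g(t_r)\le\frac{\hi_e}{r}\,\sigma_r(w(t_r))\le Q^k.
\]
So we may let $T_r$ be the jump time \eqref{eq:jump} with $j=\floor{QKg(t_r)}$. Then $T_r\ge t_r$, the times $T_r$ are non-decreasing in $r$, and $g(t_r)-g(T_r)\le1/(QK)$.

Take an optimal matching for $\val_a(\bar N;[1,d))$ that uses only slots opening before $d$. Let the batch $B_r$ be the set of items in slots $r^-+1,\dots,r$, where $r^-$ is the preceding grid value, or $0$ if there is none. These slots open at time $t_r$ under $\bar N$, and at time $T_r$ after postponement. The batches are disjoint and contain at most $\hi_e$ items in total.

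We replace the batches one at a time. To replace $B_r$, put $x=w(t_r)-w(d)$ and $y=w(T_r)-w(d)$, and let $A$ consist of $\hi_e$ heaviest items for $y$. The other current batches contain at most $\hi_e-|B_r|$ items, none of them in $B_r$. So there is a set $B'_r$ of size $|B_r|$ that avoids them and satisfies $B_r\cap A\subseteq B'_r\subseteq A$. By part 1 of Lemma~\ref{lem:exchange}, the replacement loses
\[
x(B_r)-y(B_r')\le g(t_r)-g(T_r)\le1/(QK).
\]
There are at most $K$ batches, so the total loss is at most $1/Q$. Hence the contract $(e,d,(T_r))$ has worth at least
\begin{equation}\label{eq:worth}
(1-1/k)V_{a,e}-3/Q.
\end{equation}
If all $T_r$ equal $d$, the same calculation shows that \eqref{eq:worth} is at most zero, and we use no contract for this band.

\paragraph{Step 4 (Summing up).}
The contract for band $e$ has its window inside $[b,b')$, and these intervals are disjoint and ordered by $e$. Its profile is at most $\bar N\le N_a$. So the contracts of type $a$ form a schedule that $N_a$ honors. There are at most $\tau\nu=Q/k$ pairs $(a,e)$. By \eqref{eq:shift}, \eqref{eq:worth}, and $\Lambda\ge1/2$, the total worth is at least
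\[
(1-1/k)^2\Lambda-3/k\ge(1-8/k)\Lambda.\qedhere
\]
\end{proof}

\noindent By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, one of the rankings found in Step 4 has value at least $(1-10/k)\Lambda\ge(1-\eps)\Lambda$.

\subsubsection{Efficiency Guarantee of Algorithm 1}

For every scaling and shift, the number of contracts for one type is at most
\[
\kappa=\nu(Q+2)(Q^kK+1)^K=2^{O(k^3\log^2Q)}.
\]
The worth of each is found by one matching computation.

Step 3 is a longest-path computation in an acyclic graph. A state after $t$ moves consists of a node in layer $t$ of $H$ and, for each type, the last contract whose window has begun, if any. Move $t$ follows an edge of $H$. Each type may then adopt a contract whose window begins at $t$ and collect its worth, provided that its previous contract, if any, has a smaller band and an end time of at most $t$. The move is legal if the new count of each type is at least the value $M(t)$ of its stored contract. A contract's profile is constant after its window and counts never fall. Hence complete paths correspond exactly to allowed patterns together with schedules that they honor.

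The graph has at most $|H|(\kappa+1)^{2\tau}$ edges. For some $c=O(\tau k^3)$,
\[
\log_2(\kappa+1)^{2\tau}\le c\log^2(k\tau)+c\log^2\nu\le c\log^2(k\tau)+c^2+\log^4\nu\le O(\tau^2k^6)+\nu .
\]
Since $2^\nu\le4n$, there are at most $2^{O(\tau^2k^6)}\,n\,|H|$ edges. This proves Lemma~\ref{lem:pricing}.

\subsubsection{Fairness Guarantee and Completing the Proof}

Let $z(R)$ be the vector with coordinates $z_0(R)=\util(R)$ and $z_{it}(R)=\mathbf 1[i\in\Top_t(R)]$. The next lemma is a standard use of the ellipsoid method \cite{GLS88,CV02}.

\begin{lemma}\label{lem:outer}
Fix rational factors $\beta_j\in(0,1]$, one for each coordinate. Suppose that an oracle, given $y\ge0$, returns a group-fair $R$ such that
\[
y\cdot z(R)\ge\sum\nolimits_j\beta_jy_jz_j(R')\qquad\text{for every group-fair }R'.
\]
Given a target vector $c\ge0$, polynomially many oracle calls and polynomial additional time suffice either to find a lottery with $\Ex[z_j(R)]\ge\beta_jc_j$ for all $j$, or to certify that no lottery has $\Ex[z(R)]\ge c$.
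\end{lemma}
\begin{proof}
Run the ellipsoid method on the following system in the variables $(y,\zeta)$:
\[
y\ge0,\qquad\sum\nolimits_j\beta_jc_jy_j\ge\zeta+1,\qquad y\cdot z(R)\le\zeta\quad\text{for all group-fair }R.
\]
At a query point that satisfies the first two conditions, call the oracle. If its answer has $y\cdot z(R)>\zeta$, use this violated inequality. Otherwise every group-fair $R'$ satisfies $\sum_j\beta_jy_jz_j(R')\le\zeta<\sum_j\beta_jy_jc_j$. Then no lottery has $\Ex[z(R)]\ge c$, and we stop.

If we never stop in this way, the method ends with polynomially many rankings whose inequalities already make the system infeasible. By Farkas' lemma, a convex combination of their vectors $z(R)$ dominates $(\beta_jc_j)_j$. Linear programming finds it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a linear utility, $y\cdot z(R)=\lambda(R)$ with $\lambda_{it}=y_{it}+y_0f_t(\{i\})\ge0$. So Lemma~\ref{lem:pricing} provides the oracle with every $\beta_j=1-\eps/2$.

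Problem~\ref{prob:main} is a linear program with $mn+1$ constraints besides nonnegativity. By considering a basic optimal solution, we see that $\OPT$, when it exists, is zero or lies between $2^{-\poly(\size)}$ and $2^{\poly(\size)}$. Apply Lemma~\ref{lem:outer} with $c_{it}=C_{it}$, and let $c_0$ range over zero and the powers of $1+\eps/2$ that cover this range. Return the lottery for the largest successful $c_0$. If none succeeds, the run with $c_0=0$ certifies infeasibility.

The returned lottery uses only group-fair rankings and is $(1-\eps/2)C$-fair. In a feasible instance every $c_0\le\OPT$ succeeds. So the expected utility is at least $\frac{1-\eps/2}{1+\eps/2}\OPT\ge(1-\eps)\OPT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Apply Theorem~\ref{thm:main} with accuracy $\eps\delta/4$ to both $C$ and $(1+\delta)C$. Mix the two lotteries with weights $1-\eps/2$ and $\eps/2$. The mixture has $\Pr[i\in\Top_t(R)]\ge(1-\eps\delta/4)(1+\eps\delta/2)C_{it}\ge C_{it}$. Its utility is at least $(1-\eps/2)(1-\eps/4)\OPT\ge(1-\eps)\OPT$.
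\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}

We construct an oracle for Lemma~\ref{lem:outer}. We use two known results.

\begin{fact}[\cite{BCKM13}]\label{fact:bi}
Given a rational vector and two laminar families of sets of its coordinates, one can write the vector, in polynomial time, as a convex combination of integer vectors with the following property. In each of them, every coordinate, and the sum over every set in either family, equals the original value rounded up or down.
\end{fact}

\begin{fact}[\cite{Von08,CCPV11}]\label{fact:cg}
Let $\Psi$ be the multilinear extension of a nonnegative monotone submodular function. Let $P$ be a down-closed polytope in the unit cube over which linear functions can be optimized in polynomial time. For fixed $\delta>0$, one can find with high probability, in polynomial time, a point $X\in P$ for which $\Psi(X)$ is at least $1-1/e-\delta$ times the value of every integer point of $P$.
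\end{fact}

\noindent By monotonicity, Fact~\ref{fact:cg} also applies to any explicitly given nonempty polytope in the unit cube: use its down-closure, and then raise the result to a point of the polytope.

\begin{lemma}\label{lem:pattern}
Let $D$ be a fractional ranking. Call position $t$ \emph{fixed} to type $a$ if $F_a(t)-F_a(t-1)=1$.
\begin{enumerate}
\item One can sample a pattern with $N_a(t)\in\{\floor{F_a(t)},\ceil{F_a(t)}\}$ and $\Ex[N_a(t)]=F_a(t)$ for all $a,t$.
\item If $D$ meets block quotas on laminar groups in expectation, one can find an allowed pattern with $|N_a(t)-F_a(t)|\le3$ for all $a,t$.
\end{enumerate}
Both procedures take polynomial time and give each fixed position its type.
\end{lemma}
\begin{proof}
Part 1 is known; see \cite{GPP22}. Apply Fact~\ref{fact:bi} to the numbers $F_a(t)-F_a(t-1)$. One family contains the prefixes of each type. The other contains, for each position, the set of all its coordinates.

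For part 2, set the fixed positions aside, and let $q_{aj}$ be the mass of type $a$ in the remaining positions of block $j$. Round $q$ by Fact~\ref{fact:bi}. One family contains, for each type, the prefixes of the sequence of blocks. The other contains, for each block, the set of all types and the set of types inside each group. Together with the fixed positions, the rounded counts fill each block, meet its quotas, and respect the sizes $|I_a|$. They have cumulative error at most $1$ at block boundaries.

Now apply part 1 to the remaining positions of each block. The resulting total for each type differs from its chosen count by at most $1$, because both are roundings of $q_{aj}$. Pair the types in surplus with the types in deficit, and change one letter for each pair. Each of these three operations adds at most $1$ to the error of a prefix count.
\end{proof}

Let $\delta$ be a sufficiently small constant multiple of $\eps$. Choose an integer constant $r_0\ge3/\delta$ such that $\tau\sum_{r\ge r_0}e^{-\delta^2r/3}\le\delta$.

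\paragraph{Step 1 (Covering the rankings by polytopes).}
The \emph{head} of a ranking records the first $r_0$ items of each type and their positions. If fewer than $r_0$ items of a type appear, it records all of them. There are at most $(mn+1)^{\tau r_0}$ heads. Given a head, let $t_a$ be the position of the $r_0$-th item of type $a$, or $n$ if there is none. Consider the cumulative matrices $X$ of fractional rankings in which $X_{it}$ has the $0/1$ value prescribed by the head whenever $i\in I_a$ and $t\le t_a$. We obtain a polytope, called a \emph{cell}, by adding the following constraints.

In the two special cases of the theorem, we require the quotas to hold in expectation. For a general rule graph, we classify patterns by the values $\floor{\log_{1+\delta}N_a(t)}$ for all $a$ and $t$, with $\log0=-\infty$. There are $n^{O(\tau\log n/\delta)}$ classes, and a path search in $H$ finds an allowed member of each class that has one. Each such representative, with profiles $N_a$, gives a cell through the constraints $F_a(t)\le(1+\delta)N_a(t)$.

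In all cases, every group-fair ranking lies in a cell. Moreover, for every $X$ in a cell we can find an allowed pattern such that
\begin{equation}\label{eq:cell}
F_a(t)\le(1+\delta)N_a(t)\qquad\text{for all }a,t.
\end{equation}
In the general case, take the representative. In the special cases, use Lemma~\ref{lem:pattern}. The positions of the head are fixed, so $N_a(t)\ge F_a(t)$ for $t\le t_a$. For $t>t_a$ we have $N_a(t)\ge r_0\ge3/\delta$ and $F_a(t)\le N_a(t)+3$.

\paragraph{Step 2 (Rounding a point of a cell).}
Draw independent uniform numbers $\xi_i\in(0,1]$ and put $S_t=\{i:\xi_i\le X_{it}\}$. Let $\mathcal G$ be the event that $|S_t\cap I_a|\le(1+\delta)^3F_a(t)$ for all $a,t$. On $\mathcal G$, thin the chain of each type by Lemma~\ref{lem:thin} with $\theta=(1+\delta)^{-4}$. By \eqref{eq:cell} the thinned chains fit the pattern, and Fact~\ref{fact:fill} gives a group-fair ranking $R$. Outside $\mathcal G$, let $R$ be any group-fair ranking. We claim that every monotone submodular $f$ with $f(\emptyset)=0$ satisfies
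\begin{equation}\label{eq:subround}
\Ex[f(\Top_t(R))]\ge(1-5\delta)\,\Ex[f(S_t)]\qquad\text{for all }t.
\end{equation}

For each type $a$ and integer $r\ge r_0$, consider the last $t$ with $F_a(t)\le r$. By the Chernoff bound, $|S_t\cap I_a|>(1+\delta)r$ has probability at most $e^{-\delta^2r/3}$. So with probability at least $1-\delta$,
\[
|S_t\cap I_a|\le(1+\delta)\ceil{F_a(t)}\le(1+\delta)^2F_a(t)\qquad\text{for all $a$ and all $t>t_a$}.
\]
Let $\mathcal E_i$ be the event that $|(S_t\cap I_a)\setminus\{i\}|\le(1+\delta)^2F_a(t)$ for all $a$ and all $t>t_a$. It has probability at least $1-\delta$ and does not depend on $\xi_i$. It implies $\mathcal G$, because $\delta F_a(t)\ge1$ for $t>t_a$, and $|S_t\cap I_a|=F_a(t)$ for $t\le t_a$.

Fix $t$, and let $\Delta_i=f((S_t\cap[i-1])\cup\{i\})-f(S_t\cap[i-1])$. Then $f(S_t)=\sum_{i\in S_t}\Delta_i$. By submodularity, $f(S_t\cap Z)\ge\sum_{i\in S_t\cap Z}\Delta_i$ for every set $Z$. Both $\Delta_i$ and $\mathbf1[\mathcal E_i]$ are non-decreasing functions of the independent variables $(\xi_j)_{j\ne i}$, so they are nonnegatively correlated by Harris' inequality. Therefore
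\[
\Ex[f(\Top_t(R))]\ge\theta\sum_iX_{it}\,\Ex\big[\mathbf1[\mathcal E_i]\Delta_i\big]\ge\theta(1-\delta)\sum_iX_{it}\,\Ex[\Delta_i]=\theta(1-\delta)\,\Ex[f(S_t)],
\]
which proves \eqref{eq:subround}.

\paragraph{Step 3 (The oracle).}
Given $y\ge0$, put $\lambda_{it}=y_{it}$ and $\Phi(R)=y\cdot z(R)=y_0\util(R)+\lambda(R)$. The function $\Psi(X)=\sum_t\Ex[f_t(S_t)]$ is the multilinear extension of the monotone submodular function $A\mapsto\sum_tf_t(\{i:(i,t)\in A\})$ on $[m]\times[n]$. Let $\gamma$ range over zero and the polynomially many powers of $1+\delta$ that cover the possible positive values of $\lambda(R)$. For each cell and each $\gamma$, apply Fact~\ref{fact:cg} to the part of the cell where $\sum_{i,t}\lambda_{it}X_{it}\ge\gamma$, if it is nonempty. Round the result by Step 2.

Apply \eqref{eq:subround} to the functions $y_0f_t+\lambda_t$. It shows that for each group-fair $R'$, one of these runs has
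\[
\Ex[\Phi(R)]\ge(1-5\delta)\big[(1-1/e-\delta)\,y_0\util(R')+(1-\delta)\lambda(R')\big].
\]
Sample each run polynomially many times and return the best ranking $\hat R$. Let $\Phi^\star$ be the maximum of $\Phi$ over group-fair rankings. By Hoeffding's inequality, with high probability $\Phi(\hat R)\ge\Ex[\Phi(R)]-\delta\Phi^\star$ for every run. Taking $R'$ to be a maximizer gives $\Phi(\hat R)\ge\Phi^\star/2$. Hence $(1+2\delta)\Phi(\hat R)\ge\Ex[\Phi(R)]$ for every run.

This is the oracle of Lemma~\ref{lem:outer}, with $\beta_0=1-1/e-O(\delta)$ and $\beta_{it}=1-O(\delta)$. Repetition makes all of the polynomially many calls succeed with high probability. The search over $c_0$ from the proof of Theorem~\ref{thm:main} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:round}}

Sample a pattern by part 1 of Lemma~\ref{lem:pattern}. It can be filled with items, since $\ceil{F_a(n)}\le|I_a|$, and any such filling has property 1. We now build a chain for each type $a$.

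\paragraph{Step 1 (Slots).}
Lay intervals of length $D_{it}$, for $i\in I_a$, end to end from $0$ in order of increasing $t$. Label each interval by its item and its position. Points beyond $F_a(n)$ get a blank item and the position $\infty$. Let $Y_{ir}$ be the length labeled $i$ inside $[r-1,r)$, for $r\le n+1$. The row and column sums of $Y$ are at most $1$. So Fact~\ref{fact:bi} gives an explicit distribution over sequences $j_1,\dots,j_{n+1}$ of distinct items and blanks, with $\Pr[j_r=i]=Y_{ir}$. In particular,
\begin{equation}\label{eq:slots}
\Pr[i\in\{j_1,\dots,j_r\}]\ge X_{it}\qquad\text{whenever }F_a(t)\le r.
\end{equation}

\paragraph{Step 2 (Coupling the first slot).}
Let $T$ be the first position of type $a$ in the pattern, or $\infty$ if there is none. Then $\Pr[T\le t]=\min\{1,F_a(t)\}$. Thus $T$ has the same law as the position label of a uniform point of $[0,1)$. Given the pattern, draw such a point conditioned on having the position label $T$, and let $j_1$ be its item label. Draw the rest of the sequence conditioned on $j_1$. The point is uniform overall, so the sequence has the law in Step 1, and
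\begin{equation}\label{eq:first}
\Pr[j_1=i\text{ and }T\le t]=X_{it}\qquad\text{whenever }F_a(t)<1.
\end{equation}

\paragraph{Step 3 (Holding one item back).}
Put $j_1$ in reserve, and do the following for $r=1,\dots,n$ with fresh randomness. With probability $1/(r+1)$, output the reserve and replace it by $j_{r+1}$. Otherwise output $j_{r+1}$. By induction, the first $r$ outputs are $j_1,\dots,j_{r+1}$ with one uniformly random entry omitted. Let $S_t$ consist of the non-blank entries among the first $N_a(t)$ outputs, and apply Fact~\ref{fact:fill}.

If $F_a(t)\ge1$, then $N_a(t)\ge h$ and $F_a(t)\le h+1$. By \eqref{eq:slots}, item $i$ is among the first $h$ outputs with probability at least $\frac h{h+1}X_{it}$. If $F_a(t)<1$, then $h=1$. The first output is $j_1$ with probability $1/2$, so \eqref{eq:first} gives the same bound. This proves property 2.

\paragraph{Tightness.}
Call position $t$ \emph{stray} in a ranking $R$ if $D_{R_t,t}=0$. The next lemma is also used in Section~\ref{sec:hardproof}.

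\begin{lemma}\label{lem:stray}
Let $R$ be a random ranking, and let $S$ be a set that always contains $R_t$. Suppose that, for $s\in\{t-1,t\}$, we have $\Ex|\Top_s(R)\cap S|=\sum_{i\in S}X_{is}$ and $\Pr[i\in\Top_s(R)]\ge(1-\eps)X_{is}$ for all $i\in S$. Then $t$ is stray with probability at most $2\eps|S|$.
\end{lemma}
\begin{proof}
Put $\Delta_{is}=\Pr[i\in\Top_s(R)]-X_{is}$. For each of the two values of $s$, these numbers are at least $-\eps$ and sum to zero over $S$. So their positive parts sum to at most $\eps|S|$, and so do their negative parts. If $D_{it}=0$, then $\Pr[R_t=i]=\Delta_{it}-\Delta_{i,t-1}$. Sum this over all such $i\in S$.
\end{proof}

Put $h$ deterministic pairs of new items in front of Example~\ref{ex:cycle}, with one item from each group in each pair. Then $n=2h+4$, and $h\le F_a(t)\le h+2$ for $t\ge2h$. Every ranking with property 1 has a stray position among its last four. Suppose that all top-$t$ probabilities with $t\ge2h$ are kept up to a factor $1-\eps$. Lemma~\ref{lem:stray}, applied with $S$ equal to the set of all items, gives $8\eps n\ge1$. So $\eps\ge1/(16(h+2))$.\qed

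\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:hardproof}

An instance of 2-2 Set Splitting is a list of four-element sets of $\pm1$ variables. A set is satisfied if exactly two of its variables equal $+1$.

\begin{fact}[{\cite{Gur04}; \cite[Lemma 3.2]{SZ22}}]\label{fact:split}
There is a constant $\gamma>0$ such that it is NP-hard to distinguish satisfiable instances from those in which every assignment leaves at least a $\gamma$-fraction of the sets unsatisfied. This holds even if each variable occurs in at most three sets.
\end{fact}

\paragraph{Construction.}
For each occurrence of a variable in a set, create a block of two consecutive positions, called upper and lower. The items and the matrix $D$ are as follows.
\begin{itemize}
\item A variable $x$ with blocks $b_1,\dots,b_d$ has items $x_1,\dots,x_d$. Item $x_s$ has mass $1/2$ on the upper position of $b_s$ and mass $1/2$ on the lower position of $b_{s+1}$, with indices modulo $d$.
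\item A set has two upper items and two lower items. Each upper item has mass $1/4$ on each of the four upper positions of the set's blocks. Each lower item has mass $1/4$ on each of the four lower positions.
\end{itemize}
Then $m=n$ and $D$ is doubly stochastic. Put $C=X$.

For parts 1 and 3, the two groups are the variable items and the set items. Equal representation says that each block contains one item of each kind. For part 2, the items of each variable form a group, and so do the items of each set. Each block must contain one item of its variable and one item of its set. These are block quotas. They can also be written as prefix quotas, by fixing the count of every group at every even $t$.

\paragraph{Satisfying assignment $\to$ lottery.}
Choose uniformly between a satisfying assignment and its negation, which is also satisfying. Place all items of a variable on their upper positions if it equals $+1$, and on their lower positions otherwise. Each set now has two free upper positions and two free lower positions. Fill them with its upper and lower items, respectively, in random order. The ranking is group fair in both settings. Each position is left free by its variable with probability $1/2$, so the marginals equal $D$.

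\paragraph{Lottery $\to$ assignment.}
Given a group-fair ranking, set $x=+1$ if the variable item in the first block of $x$ is in the upper position, and $x=-1$ otherwise.

Suppose that no block of $x$ has a stray position. Then the variable item of $b_s$ is either $x_s$ in the upper position or $x_{s-1}$ in the lower position. In the first case $x_s$ is used up, so the variable item of $b_{s+1}$ is also in the upper position. Hence the variable items of all blocks of $x$ are upper, or all are lower.

Now take a set none of whose four variables has a stray position in any of its blocks. The four blocks of the set contain its four items, and exactly two of these are in upper positions. So the set is satisfied. This condition involves at most $24$ positions.

For part 1, apply Lemma~\ref{lem:stray} with $S$ equal to the set of all items and $\eps=1/(4n^2)$. The expected number of stray positions is at most $1/2$. So some ranking in the support has none, and it gives a satisfying assignment.

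For part 2, fix a position, and let $S$ consist of the items of the variable and the set of its block. Then $|S|\le7$. The number of items of $S$ in each of the two relevant prefixes is the same in every group-fair ranking, and it agrees with $D$. By Lemma~\ref{lem:stray}, the position is stray with probability at most $14\eps_0$. For part 3, each position is stray with probability at most $\eps_0$ directly from the hypothesis.

In both cases, the expected fraction of unsatisfied sets is at most $336\eps_0$. Taking $\eps_0<\gamma/336$ and applying Fact~\ref{fact:split} completes the proof.\qed

\section{Limitations and Conclusion}\label{sec:conclusion}

For a fixed number of groups, individual fairness at every prefix can be combined with exact quotas and near-optimal utility, however the groups overlap. Theorems~\ref{thm:main} and~\ref{thm:hard} show that this problem has an efficient approximation scheme and, unless $\mathrm P=\mathrm{NP}$, no fully polynomial one. Theorem~\ref{thm:sub} shows that these constraints do not lower the achievable ratio for submodular utilities, if quasi-polynomial time is allowed for general rules.

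Our results do not contain those of \cite{GMDL23}. Their algorithm meets two-sided per-block probability bounds exactly, for any number of laminar groups. Ours handles lower bounds on prefix probabilities and relies on an earlier position never being worse for an item.

The running times in Theorems~\ref{thm:main} and~\ref{thm:sub} are far from practical, and we report no experiments. The rounding in Theorem~\ref{thm:round} is much lighter, since it needs only flow and matching decompositions. Two questions remain open. Can Theorem~\ref{thm:sub} be made polynomial for every rule graph? What is the best fairness factor for an unbounded number of disjoint groups? Our results place it between $1/2$ and $1-\eps_0$.

\begin{thebibliography}{CRSVZ26}\small
\bibitem[AN20]{AN20} M. Akbarpour and A. Nikzad. Approximate random allocation mechanisms. \emph{Review of Economic Studies}, 2020.
\bibitem[ANSS20]{ANSS20} A. Asadpour, R. Niazadeh, A. Saberi, and A. Shameli. Ranking an assortment of products via sequential submodular optimization. arXiv:2002.09458, 2020.
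\bibitem[Bak94]{Bak94} B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 1994.
\bibitem[BCKM13]{BCKM13} E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review}, 2013.
\bibitem[CCPV11]{CCPV11} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\bibitem[CRSVZ26]{CRSVZ26} C. Chekuri, L. Rohwedder, N. Singer, J. Vondr\'ak, and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.
\bibitem[CSV18]{CSV18} L. E. Celis, D. Straszak, and N. K. Vishnoi. Ranking with fairness constraints. \emph{ICALP}, 2018.
\bibitem[CV02]{CV02} R. Carr and S. Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms}, 2002.
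\bibitem[CVZ14]{CVZ14} C. Chekuri, J. Vondr\'ak, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.}, 2014.
\bibitem[Fei98]{Fei98} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem[GB21]{GB21} D. Garc\'ia-Soriano and F. Bonchi. Maxmin-fair ranking: Individual fairness under group-fairness constraints. \emph{KDD}, 2021.
\bibitem[GDL22]{GDL22} S. Gorantla, A. Deshpande, and A. Louis. Sampling ex-post group-fair rankings. arXiv:2203.00887, 2022.
\bibitem[GLS88]{GLS88} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[GMDL23]{GMDL23} S. Gorantla, A. Mehrotra, A. Deshpande, and A. Louis. Sampling individually-fair rankings that are always group fair. arXiv:2306.11964, 2023.
\bibitem[GPP22]{GPP22} P. G\"olz, D. Peters, and A. D. Procaccia. In this apportionment lottery, the house always wins. arXiv:2202.11061, 2022.
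\bibitem[Gur04]{Gur04} V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. \emph{Algorithmica}, 2004.
\bibitem[Mad49]{Mad49} W. G. Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 1949.
\bibitem[PLN22]{PLN22} A. Panda, A. Louis, and P. Nimbhorkar. Bipartite matchings with group fairness and individual fairness constraints. Preprint, 2022.
\bibitem[SJ18]{SJ18} A. Singh and T. Joachims. Fairness of exposure in rankings. \emph{KDD}, 2018.
\bibitem[SKJ21]{SKJ21} A. Singh, D. Kempe, and T. Joachims. Fairness in ranking under uncertainty. \emph{NeurIPS}, 2021.
\bibitem[ST93]{ST93} D. B. Shmoys and \'E. Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Programming}, 1993.
\bibitem[SVW17]{SVW17} M. Sviridenko, J. Vondr\'ak, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Math. Oper. Res.}, 2017.
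\bibitem[SZ22]{SZ22} D. A. Spielman and P. Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482, 2022.
\bibitem[Vit85]{Vit85} J. S. Vitter. Random sampling with a reservoir. \emph{ACM Trans. Math. Software}, 1985.
\bibitem[Von08]{Von08} J. Vondr\'ak. Optimal approximation for the submodular welfare problem in the value oracle model. \emph{STOC}, 2008.
\bibitem[ZBC+17]{ZBC17} M. Zehlike, F. Bonchi, C. Castillo, S. Hajian, M. Megahed, and R. Baeza-Yates. FA*IR: A fair top-$k$ ranking algorithm. \emph{CIKM}, 2017.
\end{thebibliography}

\end{document}
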